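# A Near-Tight Lower Bound for Randomized Servers That Average Switching Gradient Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated switching gradient method FEDSGM, clients take plain subgradient steps on a mixture of objective and constraint, and the server uses the average of their compressed updates. We ask how much a better server could gain. We allow any randomized server that broadcasts one point per round and receives the average update plus a bounded number of extra bits. It may choose a new switching weight, step size and number of local steps in every round.

For convex $G$-Lipschitz problems with $n\ge2$ clients and initial distance at most $D$, every such server has worst-case error

$$\Omega\Big(\frac{DG}{\log^8(2RT)}\min\Big\{1,\sqrt{\frac{1+q_u/n}{T}}\Big\}\Big)$$

after $T$ rounds. Here $q_u$ is the compression factor, and $R$ is the longest local run measured in units of the smallest step size. The proof uses a worst-case unbiased compressor and a dimension at least exponential in $T$.

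A retuned FEDSGM, with iterates clipped to a ball, matches the bound up to the logarithm. Without compression, adding a proximal term to sufficiently many local steps gives error $\tilde O(DG/T)$. The obstruction therefore comes from averaging plain local steps.

## 1. Introduction

We consider the problem

$$\min_{w\in\mathbb R^d}\ f(w):=\frac1n\sum_{j=1}^nf_j(w)\quad\text{s.t.}\quad g(w):=\frac1n\sum_{j=1}^ng_j(w)\le0,\tag{1}$$

where client $j$ holds $f_j$ and $g_j$. Upadhyay, Moon and Hashemi [1] proposed FEDSGM for (1). With $E$ local steps and unbiased compression, they state an accuracy of $DG\sqrt{(4E+q_u/n)/T}$. This guarantee gets worse as clients compute more. It is natural to hope that a better server could make the extra computation useful. To rule this out, a lower bound must handle three things.

**(i) Long local runs.** On the classical hard function $\max_iw_i$ [15], one subgradient reveals one coordinate, but $E$ local steps can reveal $E$ coordinates. The classical argument gives only $DG/\sqrt{ET}$.

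**(ii) Adaptive servers.** The server may use momentum or any other outer optimizer [2]. It may also vary the local step size and compare the answers.

**(iii) Random probes.** An instance can hide information in directions where the clients' updates cancel. A small random perturbation of the broadcast point may break the cancellation, and a server with exact arithmetic can amplify what remains.

**Limitations of existing approaches.** For general distributed methods without compression, the known nonsmooth lower bounds have order $DG(1/T+1/\sqrt{ET})$ [4, 5]. They leave room for a quadratic saving in rounds when $E\ge T$. The lower bound of Safe-EF [6] covers constraints and contractive compression, for zero-respecting methods with one query per round. The bounds in [7] cover independent unbiased compressors, for smooth losses and linear-span methods. Lower bounds specific to local SGD [8–10] fix the form of the server update.

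On the positive side, server momentum accelerates convergence to a surrogate minimizer when the averaged update is the gradient of a strongly convex function, as it is for suitable quadratics [11, 12, 14]. It also helps when clients have identical data [13]. The closest idea to ours is due to Charles and Rush [12], who showed that the averaged update need not be a gradient field. They do not derive a complexity lower bound. We know of no earlier bound of order $T^{-1/2}$ for arbitrary randomized servers with exact subgradients and many local steps.

**Contributions.**

- Theorem 1 is the lower bound in the abstract. It holds in sufficiently high dimension, for a worst-case compressor, against all randomized servers that see the average update and boundedly many extra bits. Queries may have any norm, and clients may select subgradients by any rule.
- Its proof constructs a convex function on which a whole local run reveals at most one new coordinate. With high probability, small perturbations of the starting point leave the run's subgradients exactly unchanged.
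- Two upper bounds, proved by standard methods, put the result in context. Theorem 2 matches it up to the logarithm. Theorem 3 shows that, without compression, proximal local steps escape it.

## 2. Problem Setup and Preliminaries

**Notation.** Norms are Euclidean unless marked otherwise. We write $\Sigma_N$ for the probability simplex in $\mathbb R^N$, $\max\xi$ for the largest entry of $\xi$, and $i(\xi)$ for the first index attaining it. Complex spaces carry the real inner product $\operatorname{Re}(a^*b)$. The initial point is the origin, and (1) has a solution $w^*$ with $\|w^*\|\le D$. A point $\bar w$ is an $\epsilon$-solution if $f(\bar w)-f(w^*)\le\epsilon$ and $g(\bar w)\le\epsilon$. All decision rules are measurable. The assumptions are those of [1].

**Assumption 1.** *All $f_j$ and $g_j$ are convex and $G$-Lipschitz.*

**Assumption 2 (Unbiased compression).** *The compressors are independent across clients and rounds, with $\mathbb E\,\mathcal C_j(v)=v$ and $\mathbb E\|\mathcal C_j(v)-v\|^2\le q_u\|v\|^2$.*

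## 3. Limits of Server-Side Acceleration

Fix $\underline\eta>0$ and integers $R\ge1$ and $b\ge0$. An **averaging server** acts as follows in each round $t=0,\dots,T-1$.

1. It broadcasts any $w_t\in\mathbb R^d$ and receives $b$ bits of side information. These bits may be any function of the instance and the history.
2. It chooses $\sigma_t\in[0,1]$, a step size $\eta_t\ge\underline\eta$, and an integer $E_t\ge1$ with $\eta_tE_t\le R\underline\eta$.
3. Each client starts at $w^t_{j,0}=w_t$ and takes $E_t$ steps
$$w^t_{j,\tau+1}=w^t_{j,\tau}-\eta_t\nu^t_{j,\tau},\qquad \nu^t_{j,\tau}\in\partial\big[(1-\sigma_t)f_j+\sigma_tg_j\big](w^t_{j,\tau}).\tag{2}$$
4. The server receives the exact vector $\frac1n\sum_j\mathcal C_j\big((w_t-w^t_{j,E_t})/\eta_t\big)$.

Finally it outputs any point $\bar w$. Every choice may depend on the history and on private randomness.

Step 4 is the information that secure aggregation provides [3]. FEDSGM, with constraint values sent as finite-precision floats, is an averaging server with $R=E$. Its weight is $\sigma_t=\mathbb 1\{g(w_t)>\epsilon\}$ under hard switching, and $\sigma_t=\min\{1,[1+\beta(g(w_t)-\epsilon)]_+\}$ under soft switching.

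**Theorem 1 (Randomized averaging servers).** *There is an absolute constant $c>0$ with the following property. Fix $n\ge2$, $T\ge1$, $q_u\ge0$, $D,G>0$ and $\underline\eta,R,b$. There are a dimension $d$ and compressors satisfying Assumption 2 such that, for every averaging server, side-information rule and subgradient selection rule, some instance satisfying Assumption 1 with $\|w^*\|\le D$ has*

$$\min\{f(\bar w)-f(w^*),\ g(\bar w)\}\ \ge\ \frac{c\,DG}{\log^8(2RT)}\min\Big\{1,\sqrt{\frac{1+q_u/n}{T}}\Big\}$$

*with probability at least $0.9$.*

**Theorem 2 (Retuned FEDSGM).** *Under Assumptions 1 and 2, let $\Gamma=1+q_u/n$. For any $E\ge1$, set*

$$\eta=\frac{D}{GE\sqrt{\Gamma T}},\qquad \epsilon=100\,DG\sqrt{\Gamma/T}.$$

*Use hard switching, or soft switching with $\beta\ge2/\epsilon$. Start at $w_0=0$. In each round, subtract $\eta$ times the received vector and project onto the ball of radius $D$. With probability at least $0.9$, the point $\bar w=\sum_t(1-\sigma_t)w_t/\sum_t(1-\sigma_t)$ is well defined and is an $\epsilon$-solution.*

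**Theorem 3 (Proximal local steps).** *Let Assumption 1 hold, $q_u=0$ and $0<\epsilon\le DG/2$. Add the FedProx term $(w^t_{j,\tau}-w_t)/s$ [17], with $s=\epsilon/(8G^2)$, to the direction in (2). With $E=\tilde O(D^2G^2/\epsilon^2)$, a suitable constant step size and $b=O(\log(DG/\epsilon))$, a deterministic averaging server finds an $\epsilon$-solution in $O\big(\frac{DG}\epsilon\log\frac{DG}\epsilon\big)$ rounds.*

The proofs are in Appendix A. We note some special cases.

- **Fixed $\eta$ and $E$.** Theorem 2 removes the growth in $E$ from the guarantee of [1]. By Theorem 1, no averaging server improves the resulting dimension-free rate by more than $O(\log^8(2ET))$.
- **$q_u=0$, no compression.** With $R$ polynomial in $DG/\epsilon$, plain local steps need $\tilde\Omega(D^2G^2/\epsilon^2)$ rounds. Proximal local steps need only $\tilde O(DG/\epsilon)$.
- **Other switching rules.** The hard instance has $f_j=g_j$, so no choice of weights helps. For the same reason, the objective bound applies to unconstrained federated averaging with any randomized outer optimizer.

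## 4. The Hard Instance

This section is an informal guide to the proof. Each client holds a convex extension of a perturbed maximum function to additional, hidden coordinates. The hidden updates cancel in the average. There are three ingredients.

**Priority weights (Lemma 4).** We replace the subgradient of $\max\xi$ by a probability vector that puts no weight beyond the first maximizer. It satisfies the inequality of a smooth convex gradient, apart from one antisymmetric error term. We use the dyadic decomposition of a triangular matrix, a classical device (see [19]).

**Spirals (Lemma 5).** Hidden coordinates rotate at a rate that cancels this error exactly. The priority weights then become the visible part of a true convex gradient flow. Writing the error as $\operatorname{Im}(\chi^*\chi')$ with $\|\chi\|$ constant is in the spirit of universal connections [20]. We recover the function as a supremum of affine minorants, as in convex interpolation [21].

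**Tokens (Lemma 6).** The first two local steps round the starting point and the step size to a randomly shifted grid. Each later step writes a token that selects the next affine piece by a strict margin. Nearby starting points therefore produce identical subgradients. This keeps the cancellation exact under random probes and lets us apply a random rotation, as in [16].

## 5. Conclusion

Among averaging servers, and for dimension-free guarantees, retuned FEDSGM is optimal up to a polylogarithmic factor. Randomization, outer acceleration and changes of step size between rounds cannot improve the exponent when $R$ is polynomial in $T$.

Theorem 1 does not cover servers that read individual client vectors or exact real function values, step sizes that vary within a round, or polynomial dimension. For $q_u>0$, it concerns the worst compressor allowed by Assumption 2 and makes no claim about Rand-$K$. We leave these cases, and the correct power of the logarithm, open.

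## Appendix A. Proofs

### A.1. Lemmas

Throughout, $N=2^L$ with $L\ge1$, and

$$M=1+\lceil256L^2\ln(2R)\rceil,\qquad \Lambda=6M^{3/2}L^{1/2},\qquad \Lambda_1=12\sqrt M\Lambda.$$

We use the following *padding fact* twice. On the ball $\|v\|^2\le a$, the function $\sqrt{2a-\|v\|^2}$ is 1-Lipschitz. Hence the map $v\mapsto(v,\sqrt{2a-\|v\|^2})$ has constant squared norm $2a$ and at most doubles squared distances.

**Lemma 4 (Priority weights).** *There are a quadratic form $Q(u)\ge\|u\|^2$ on $\mathbb R^N$ and a map $\chi:\Sigma_N\to\mathbb C^{N+1}$ with*

$$\|\chi(\lambda)\|^2=\tfrac92,\qquad \|\chi(\lambda')-\chi(\lambda)\|^2\le\tfrac4LQ(\lambda'-\lambda),$$

*such that the following holds. For each $r>0$ there is a map $\lambda_r:\mathbb R^N\to\Sigma_N$, with $\lambda_r(\xi)$ supported on $\{1,\dots,i(\xi)\}$, for which $\lambda=\lambda_r(\xi)$ and $\lambda'=\lambda_r(\xi')$ always satisfy*

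$$\max\xi'-\max\xi-\langle\lambda,\xi'-\xi\rangle\ge\frac r2\operatorname{Im}\big(\chi(\lambda)^*\chi(\lambda')\big)+\frac r{4L^2}Q(\lambda'-\lambda).\tag{3}$$

**Proof.** Place $1,\dots,N$ in order at the leaves of a complete binary tree. Let $h(v)$ be the height of node $v$, with leaves at height zero. Let $u(v)$ be the sum of $u$ over the leaves below $v$, and put $Q(u)=\sum_{v\ne\text{root}}u(v)^2$. The leaves alone contribute $\|u\|^2$.

For each internal node $v$ with left and right children $v^-,v^+$, set

$$\phi(u)_v=\frac{\sqrt{h(v)}}Lu(v^-),\qquad\psi(u)_v=\frac{\sqrt{h(v)}}Lu(v^+).$$

Then $\|\phi(u)\|^2+\|\psi(u)\|^2\le Q(u)/L$, and this is at most $1$ on $\Sigma_N$.

Define the matrix $H$ by $u^\top Hu'=\langle\phi(u),\psi(u')\rangle$. Writing $i\wedge k$ for the lowest common ancestor, we have $H_{ik}=h(i\wedge k)\mathbb 1\{i<k\}/L^2$. Leaves $i,k$ have $L-h(i\wedge k)$ common ancestors other than the root. So, whenever $\sum_iu_i=0$,

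$$-2L^2u^\top Hu=\sum_{i,k}\big(L-h(i\wedge k)\big)u_iu_k=Q(u).\tag{4}$$

*The map $\chi$.* Let $\chi^0=(\phi+\mathrm i\psi,\ 1+\mathrm i\langle\phi,\psi\rangle)$, so that $\|\chi^0\|^2\le9/4$ on $\Sigma_N$. Obtain $\chi$ by padding $\chi^0$ with a real coordinate. The function $\langle\phi,\psi\rangle$ is 1-Lipschitz on the unit ball, which gives the stated distance bound. With $u=\lambda'-\lambda$, direct expansion gives

$$\operatorname{Im}\big(\chi(\lambda)^*\chi(\lambda')\big)=\langle\phi(\lambda+\lambda'),\psi(u)\rangle=(\lambda+\lambda')^\top Hu.\tag{5}$$

*The weights.* By Kakutani's theorem, some probability vector $\lambda$ on $\{1,\dots,i(\xi)\}$ is supported on the maximizers of $(\xi+rH\lambda)_i$ over that set. Fix one such vector as $\lambda_r(\xi)$.

Since $H\ge0$, this maximum is at least $\max\xi$. At the last index $k$ of the support we have $(H\lambda)_k=0$, so the maximum equals $\xi_k\le\max\xi$. Also $(H\lambda)_i=0$ for $i>i(\xi)$. Therefore

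$$\max\xi-\xi_i\ge r(H\lambda)_i\quad\text{for all }i,\text{ with equality on the support of }\lambda.$$

Apply this to $\xi$ and $\xi'$, and average with weights $\lambda$. The left side of (3) is at least

$$r\lambda^\top Hu=\tfrac r2(\lambda+\lambda')^\top Hu-\tfrac r2u^\top Hu.$$

Now use (4) and (5). ∎

**Lemma 5 (Spiral flow).** *There are a Euclidean space $\mathcal Y$, a linear map $J:\mathbb R^N\to\mathcal Y$ with $J^\top J=MI$, a convex function $F$ on $\mathcal Y$, and a vector $P_\star$ with $J^\top P_\star=0$ and $\|P_\star\|\le2\Lambda$, with the following property. For every $\xi$ there is a path $Y^\xi(s)=Y^\xi(0)-\int_0^sP^\xi$, $0\le s<2R$, such that:*

*(a) $P^\xi$ is piecewise constant with at most $M$ pieces, $\|P^\xi(s)\|\le\Lambda$, and $P^\xi(s)\in\partial F(Y^\xi(s))$;*

*(b) $J^\top P^\xi(s)$ lies in $\Sigma_N$ and is supported on $\{1,\dots,i(\xi)\}$;*

*(c) $\|Y^\xi(0)-J\xi\|\le\Lambda$;*

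*(d) $F(Y^\xi(s))\ge\max\xi+\langle P_\star,Y^\xi(s)\rangle$, with equality at $s=0$.*

**Proof.** Set

$$\theta=\frac1{8L},\qquad \mu_m=(1+\theta^2)^{m/2},\qquad c_m=\sqrt{32L^3}\,(1-\mathrm i\theta)^m,\qquad s_m=\sum_{l<m}\mu_l.$$

Phase $m\in\{0,\dots,M-1\}$ is the interval $[s_m,s_{m+1})$. The phases cover $[0,2R)$, because $s_M\ge\mu_{M-1}\ge e^{\theta^2(M-1)/4}\ge2R$.

Let $\pi_l=\mu_l^{-1}-\mu_{l+1}^{-1}$ for $l<M-1$, and $\pi_{M-1}=\mu_{M-1}^{-1}$. Define

$$r_l=8L^2/\pi_l,\qquad\lambda^l=\lambda_{r_l}(\xi),\qquad\chi_l=\chi(\lambda^l),\qquad v_m=\mu_m\sum_{l=m}^{M-1}\pi_l\lambda^l.$$

The coefficients in $v_m$ sum to one.

*The paths.* The space $\mathcal Y$ has $M$ *copy blocks* $\mathbb R^{N+1}$, $M$ *spiral blocks* $\mathbb C^{N+1}$, and one *clock* coordinate with unit vector $e_c$. The vector $J\xi$ equals $(\xi,0)$ in each copy block and is zero elsewhere. Obtain $Y^\xi(0)$ from $J\xi$ by putting $c_0\chi_l$ in spiral block $l$. The distance between them is $12\sqrt{L^3M}\le\Lambda$, proving (c).

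Let $p_m(\xi)$ equal $(v_m,\sqrt{2-\|v_m\|^2})$ in copy block $m$, equal $\mathrm i\theta c_m\chi_l/\mu_m$ in each spiral block $l\ge m$, and vanish elsewhere. Since $\theta^2|c_m|^2/\mu_m^2=L/2$,

$$\|p_m(\xi)\|^2=2+\tfrac94L(M-m)\le\rho^2:=3ML.$$

In particular, this norm does not depend on $\xi$.

During phase $m$, set $P^\xi=p_m(\xi)+a_me_c$ with $a_m=2\rho(M-m)$. Then $\|P^\xi\|\le3M\rho\le\Lambda$, and $J^\top P^\xi=v_m$ gives (b). At time $s_m$, copy block $m$ still equals $(\xi,0)$. By induction, each spiral block $l\ge m$ then equals $c_m\chi_l$.

*One phase.* Fix $\xi,\xi'$. Use primes for quantities belonging to $\xi'$, and write $Q_l=Q(\lambda'^l-\lambda^l)$. Since $\theta|c_m|^2/\mu_m=4L^2\mu_m$,

$$\langle p_m(\xi),Y^{\xi'}(s_m)-Y^\xi(s_m)\rangle=\langle v_m,\xi'-\xi\rangle+4L^2\mu_m\sum_{l\ge m}\operatorname{Im}(\chi_l^*\chi_l').$$

Sum (3) at the scales $r_l$, $l\ge m$, with weights $\mu_m\pi_l$. The imaginary parts cancel, leaving

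$$\max\xi'-\max\xi-\langle p_m(\xi),Y^{\xi'}(s_m)-Y^\xi(s_m)\rangle\ge2\mu_m\sum_{l\ge m}Q_l.\tag{6}$$

Padding, Jensen's inequality and Lemma 4 also give

$$\|p_m(\xi')-p_m(\xi)\|^2\le2\sum_{l\ge m}Q_l+\frac L2\cdot\frac4L\sum_{l\ge m}Q_l=4\sum_{l\ge m}Q_l.\tag{7}$$

Define $\ell_m^\xi(Y)=\max\xi+\langle p_m(\xi),Y-Y^\xi(s_m)\rangle$. Take $s\in[s_m,s_{m+1}]$. Because $\|p_m(\xi)\|=\|p_m(\xi')\|$, the value of $\ell_m^{\xi'}-\ell_m^\xi$ at $Y^{\xi'}(s)$ equals the left side of (6) minus $\frac{s-s_m}2\|p_m(\xi')-p_m(\xi)\|^2$. By (6) and (7), this is nonnegative.

Hence $\Psi_m=\sup_\xi\ell_m^\xi$ is finite, convex, $\rho$-Lipschitz and independent of the clock. For $s\in[s_m,s_{m+1}]$, it has subgradient $p_m(\xi)$ at $Y^\xi(s)$, and its value there is $\max\xi-(s-s_m)\|p_m\|^2$.

*Joining the phases.* Put $F_m=\Psi_m+a_m\langle e_c,\cdot\rangle+o_m$, with $o_0=0$. Choose $o_m$ so that $F_m=F_{m-1}$ at $Y^\xi(s_m)$. By the value formula above, one choice works for all $\xi$.

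Along any of the paths, the clock term of $F_m-F_{m-1}$ grows at rate at least $4\rho^2$. The other terms change at rate at most $2\rho^2$. So $F_m-F_{m-1}$ is nonpositive before time $s_m$ and nonnegative afterwards. Thus $F=\max_mF_m$ agrees with $F_m$ along phase $m$, proving (a).

Finally, take $P_\star=2a_0e_c$. We have $F(Y^\xi(0))=\max\xi$, and the clock starts at zero. In phase $m$, the value of $F$ decreases at rate $\|P^\xi\|^2\le2a_0a_m=\langle P_\star,P^\xi\rangle$. This proves (d). ∎

For the next lemma, fix $\gamma>0$ and an integer $B\ge\gamma$. Let $\delta=\min\{1,\gamma\}/(4N)$, and let $\omega$ be uniform on $[-\frac14,\frac14]$. For $x\in\mathbb R^{N-1}$, define

$$A_\omega(x)=\max\Big\{-\gamma,\ \max_{1\le i<N}\big(x_i-i\delta(1+\omega)\big)\Big\}.$$

**Lemma 6 (Stable discrete runs).** *There are a Euclidean space $\mathcal W$, an affine map $\iota(x)=\iota(0)+I_0x$ from $\mathbb R^{N-1}$ into $\mathcal W$ with $I_0^\top I_0=(M+2)I$, and $\Lambda_1$-Lipschitz functions $\Phi_\omega$ on $\mathcal W$. Each $\Phi_\omega$ is a maximum of finitely many affine pieces whose gradients do not depend on $\omega$. They satisfy:*

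*(a) $\Phi_\omega(\iota(x))\ge A_\omega(x)$ for all $x$, with equality if $\|x\|_\infty\le B$.*

*(b) For each $\alpha\in(0,1)$ there is $r_\alpha>0$ with the following property. Fix $k\le N-2$, a vector $x$ supported on the first $k$ coordinates with $\|x\|_\infty\le B$, and $\eta\in[1,R]$. With probability at least $1-4N^2\alpha$ over $\omega$, all runs of subgradient descent on $\Phi_\omega$ with step $\eta$ that start within distance $r_\alpha$ of $\iota(x)$ use the same first $\lfloor R/\eta\rfloor$ subgradients. Each such subgradient $p$ is the gradient of a piece, and $I_0^\top p$ is supported on the first $k+1$ coordinates.*

**Proof.** A *label* is a vector $a=(\hat x,R\hat\eta)\in\mathbb Z^N$ with $\|\hat x\|_\infty\le B$ and $1\le\hat\eta\le R$. Put $\hat\xi=(\hat x,-\gamma)$. For integers $\tau\ge0$ with $\tau\hat\eta<2R$, let

$$\ell_{a,\tau}(Y)=F\big(Y^{\hat\xi}(\tau\hat\eta)\big)+\big\langle P^{\hat\xi}(\tau\hat\eta),\,Y-Y^{\hat\xi}(\tau\hat\eta)\big\rangle.$$

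By Lemma 5(a), $\ell_{a,\tau}\le F$.

*The function.* A point of $\mathcal W$ consists of $x',x''\in\mathbb R^{N-1}$, $Y\in\mathcal Y$, a scalar $y$, and scalar *tokens* $z_\emptyset$ and $z_{a,\tau}$. The point $\iota(x)$ has $x'=x''=x$ and $Y=J(x,-\gamma)$, with all other coordinates zero. Define

$$S_a=\langle a,(x'',Ry)-\omega\mathbf 1\rangle-\tfrac12\|a\|^2.$$

Maximizing $S_a$ over $a$ selects the label nearest to $(x'',Ry)-\omega\mathbf 1$. Choose $\kappa\in(0,1)$ so small that, for all $a$ and $\omega$, we have $\|\kappa\nabla S_a\|\le1$, and $|\kappa S_a|\le1$ whenever $\|x''\|_\infty\le B+2R$ and $|y|\le2R$.

Set $K=11M\Lambda^2$ and $\Theta=\sqrt{6K}$. Let $\Phi_\omega$ be the maximum of the following functions. Each is the sum of the entries in its row.

| Type | Base term | Token term | Constant |
|---|---|---|---|
| 0 | $A_\omega(x')-y+\langle P_\star,Y\rangle$ | $-\Theta z_\emptyset$ | $0$ |
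| 1, for each $a$ | $A_\omega(x'')+\kappa S_a+\langle P_\star,Y\rangle$ | $\Theta(z_\emptyset-z_{a,0})$ | $-3K$ |
| 2, for each $a,\tau$ | $\ell_{a,\tau}(Y)$ | $\Theta(z_{a,\tau}-z_{a,\tau+1})$ | $-3K$ |

Expanding $A_\omega$ gives finitely many affine pieces. Their gradients do not depend on $\omega$, and have norm at most $2+2\Lambda+\sqrt2\Theta\le\Lambda_1$.

*The intended run.* Given $\|x\|_\infty\le B$ and $\eta\in[1,R]$, let $a$ be a label nearest to $(x,R\eta)-\omega\mathbf 1$. Then $\|x-\hat x\|_\infty\le1$ and $|\eta-\hat\eta|\le1/R$.

Starting at $\iota(x)$, take one step along a maximal affine piece of type 0, then one along a maximal piece of type 1 with label $a$. Continue along the type 2 pieces $(a,0),(a,1),\dots$. We show that these types are the maximal ones.

At iterate 1, we have $y=\eta$ and $x''=x$, and the only nonzero token is $z_\emptyset=\Theta\eta$. At iterate $\tau+2$, the only nonzero token is $z_{a,\tau}=\Theta\eta$, and

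$$Y=J(x,-\gamma)-2\eta P_\star-\eta\sum_{i<\tau}P^{\hat\xi}(i\hat\eta).$$

Assign time $s=0$ to iterates 0 and 1, and time $s=\tau\hat\eta$ to iterate $\tau+2$. For the iterates in question, $\tau<R/\eta$ and $\hat\eta\le2\eta$, so $s<2R$. At each of them,

$$Y=Y^{\hat\xi}(s)+J(x-\hat x,0)+e,\qquad\|e\|\le\Lambda+4\eta\Lambda+\Lambda+4M\eta\Lambda\le5M\Lambda\eta.\tag{8}$$

The four terms come from Lemma 5(c), the first two steps, replacing $\eta$ by $\hat\eta$, and replacing the sum by an integral. For the last one, at most $M$ steps straddle a change of phase, and each contributes at most $2\hat\eta\Lambda$.

Put $\bar F=F(Y^{\hat\xi}(s))$. We claim that

$$\text{every base term is at most }\bar F+K\eta,\quad\text{and the intended one is at least }\bar F-K\eta.\tag{9}$$

For type 2, Lemma 5(b) and (8) show that each base term is within $1+5M\Lambda^2\eta$ of its value at $Y^{\hat\xi}(s)$. That value is at most $\bar F$, with equality for the intended piece.

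For types 0 and 1, we have $\|x'-x\|\le\eta$, $\|x''-x\|\le2\eta$, $|y|\le2\eta$ and $|A_\omega(x)-\max\hat\xi|\le2$. So each base term is within $(5+10M\Lambda^2)\eta$ of $\max\hat\xi+\langle P_\star,Y^{\hat\xi}(s)\rangle$. By Lemma 5(d), this quantity is at most $\bar F$, with equality at $s=0$. This proves (9).

At iterate 0 no step has been taken, so (9) holds with $\eta$ replaced by $1$. Type 0 then exceeds all other types by at least $K$. This gives the equality in (a). The inequality in (a) holds because type 0 equals $A_\omega(x)$ at $\iota(x)$.

At each later iterate, the token term is $6K\eta$ for the intended function. At iterate 1, all type 1 functions share this term. For every other function it is nonpositive. Thus the intended function has value at least $\bar F+5K\eta-3K\ge\bar F+2K\eta$, while those other functions have value at most $\bar F+K\eta$.

*Margins.* Two comparisons remain: the choice of a piece of $A_\omega(x)$, and the choice of label at iterate 1.

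The difference of two pieces of $A_\omega(x)$ is affine in $\omega$, with slope at least $\delta$ in absolute value. It is smaller than $\delta\alpha$ in absolute value on a set of $\omega$ of length at most $2\alpha$.

Likewise, a given coordinate of $(x,R\eta)-\omega\mathbf 1$ is within $\alpha$ of a half-integer on a set of length at most $2\alpha$. If no coordinate is, then $S_a$ exceeds every other $S_{a'}$ by at least $\alpha$.

There are at most $N^2$ such sets, so their union has probability at most $4N^2\alpha$. Outside it, the intended affine piece beats all others by at least $\alpha\min\{\delta,\kappa\}$ at every step. Take $r_\alpha=\alpha\min\{\delta,\kappa\}/(3\Lambda_1)$. By induction, a run started within $r_\alpha$ of $\iota(x)$ remains a translate of the intended run and has the same unique maximal pieces.

*Supports.* Suppose $x$ is supported on the first $k\le N-2$ coordinates. Then so is $\hat x$, since $|\omega|\le1/4$. The maximal piece of $A_\omega(x)$ involves no index above $k+1$, and $i(\hat\xi)\le k+1$. Lemma 5(b) and $J^\top P_\star=0$ now give the support claim for all three types. ∎

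### A.2. Main Theorem: Randomized Averaging Servers

**Proof of Theorem 1.** Put $T'=T\min\{1,n/(1+q_u)\}$. Let $N$ be the least power of two with $N\ge20T'+2$.

Replacing each function $h(w)$ by $a_1a_2h(w/a_2)$ multiplies $G$ by $a_1$, distances by $a_2$, step sizes by $a_2/a_1$, and errors by $a_1a_2$. The compressor below is linear, so it commutes with this scaling. We may therefore assume $\underline\eta=1$ and $G=2\Lambda_1$. Set

$$\gamma=\frac D{\sqrt{(M+2)N}},\qquad W=360\,GR(T+1)2^{(b+1)T},\qquad B=\Big\lceil2(D+W)+4GR+\frac{2\gamma}G\Big\rceil.$$

Take $\Phi_\omega$ from Lemma 6. Choose orthonormal coordinates $\mathcal W=\mathbb R^{N-1}\times\mathbb R^{d'}$, with origin $\iota(0)$, in which $\iota(x)=(\sqrt{M+2}\,x,0)$. Call the first block *visible*.

**The random instance.** Write $w=(w^1,w^2)\in\mathbb R^{d_1}\times\mathbb R^{d_1}$, where $d_1$ is chosen below. Draw the following independently:

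- $\omega$, as in Lemma 6;
- a radius $\varrho$, uniform on $[D,D+W]$;
- uniformly random matrices $U\in\mathbb R^{d_1\times(N-1)}$ and $V=(V',V'')\in\mathbb R^{d_1\times2d'}$ with orthonormal columns.

The matrices $V_j=\cos(2\pi j/n)V'+\sin(2\pi j/n)V''$ have orthonormal columns. They sum to zero because $n\ge2$. Define

$$\varphi_j(w)=\Phi_\omega(U^\top w^1,V_j^\top w^2)+\gamma,\qquad f_j(w)=g_j(w)=\max\{\varphi_j(w),\ G(\|w\|-\varrho)\}.$$

These functions satisfy Assumption 1. By Jensen's inequality and Lemma 6(a),

$$f(w)=g(w)\ge A_\omega\big(U^\top w^1/\sqrt{M+2}\big)+\gamma\ge0.\tag{10}$$

Both vanish at $w^*=(-\gamma\sqrt{M+2}\,U\mathbf 1,0)$, which has norm at most $D$. So $w^*$ solves (1). Since $f_j=g_j$, the weight $\sigma_t$ plays no role.

**The compressor.** Let $\mathcal C_j(v^1,v^2)=((1+q_u)\zeta_{j,t}v^1,\ v^2)$, where the $\zeta_{j,t}$ are independent Bernoulli variables with mean $1/(1+q_u)$. Assumption 2 holds.

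Put $\bar\zeta_t=\frac{1+q_u}n\sum_j\zeta_{j,t}$, and let $k_t$ count the rounds $t'<t$ with $\bar\zeta_{t'}\ne0$. Then $\mathbb Ek_T\le T'$, so $k_T\le N-2$ with probability at least $19/20$. Fix coins with this property, and fix the server's private randomness. The server is now deterministic. We write $w_T=\bar w$.

**Scripts.** Let $\mathcal V$ be the finite set of sums of at most $R$ visible parts of gradients of pieces of $\Phi_\omega$. It does not depend on $\omega$ or $d_1$. A *script* specifies, for each round, $b$ bits and a symbol in $\mathcal V\cup\{\mathrm{out}\}$.

We run the server on a script by giving it those bits and the following vectors. On impossible histories, we extend its rules in any admissible way.

- For $v\in\mathcal V$, it receives $(\bar\zeta_tU\tilde v,0)$, where $\tilde v$ is $v$ with all coordinates above $k_t+1$ set to zero.
- For $\mathrm{out}$, it receives $\frac1n\sum_j\mathcal C_j(E_tGw_t/\|w_t\|)$, or zero if $w_t=0$.

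For a fixed script, $w_t$ depends only on the first $k_t$ columns of $U$, and the same is true of $\eta_t$ and $E_t$. Let $x_t$ be $U^\top w_t^1/\sqrt{M+2}$ with all coordinates above $k_t$ set to zero. The number $S$ of scripts is finite and independent of $d_1$.

Given $U$ and $\omega$, call a script *consistent* if each symbol other than $\mathrm{out}$ is the visible part of the sum of the subgradients in the following run: $E_t$ steps of size $\eta_t$ on $\Phi_\omega$ from $\iota(x_t)$, with ties broken by a fixed order of the pieces. There are at most $2^{(b+1)T}$ consistent scripts. They and their queries do not depend on $\varrho$.

**Three good events.** Put $\alpha=1/(240N^2TS)$ and $r=\min\{r_\alpha,1,\gamma/6\}$. Each of the following events fails with probability at most $1/60$.

*Event 1.* For every script and every $t<T$ with $\|w_t\|\le B$, the conclusion of Lemma 6(b) holds for $(x_t,\eta_t)$.

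These pairs are independent of $\omega$. A union bound gives failure probability at most $4N^2\alpha TS=1/60$.

*Event 2.* For every script, every $t\le T$ with $\|w_t\|\le B$, and every $j$, the point $(U^\top w^1_t,V_j^\top w^2_t)$ is within $r$ of $\iota(x_t)$.

Write $U_i$ for the columns of $U$. The squared distance is at most $\sum_{i>k_t}\langle U_i,w_t^1\rangle^2+\|V^\top w_t^2\|^2$. Given the first $k_t$ columns, this has mean at most $B^2\big(\frac N{d_1-N}+\frac{2d'}{d_1}\big)$. Markov's inequality and a union bound prove the claim once $d_1$ is large enough. The required $d_1$ does not depend on the server.

*Event 3.* For every consistent script and every $t<T$,

$$\big|G(\|w_t\|-\varrho)-\Phi_\omega(\iota(x_t))-\gamma\big|>3G^2R.$$

Given $U$ and $\omega$, each query excludes an interval of values of $\varrho$ of length $6GR$. The choice of $W$ gives the claim.

**The real run follows a consistent script.** Assume all three events. Suppose inductively that the real history, including the side bits of round $t$, is the beginning of a consistent script. Consider

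$$d_j(w)=G(\|w\|-\varrho)-\varphi_j(w).$$

This function is $\frac32G$-Lipschitz. Since $0\le\varphi_j(0)\le\gamma$, we have $d_j(0)\le0$.

If $\|w_t\|>B$, then $d_j(w_t)\ge\frac G2\|w_t\|-G(D+W)-\gamma>2G^2R$ for all $j$. If $\|w_t\|\le B$, Event 2 puts each $\varphi_j(w_t)$ within $\Lambda_1r\le G^2R$ of $\Phi_\omega(\iota(x_t))+\gamma$. Event 3 then shows that the numbers $d_j(w_t)$ have a common sign and exceed $2G^2R$ in absolute value.

A local run moves a distance at most $GR$, so the sign of $d_j$ does not change during the round. There are two cases.

- *The sign is positive.* Then $d_j(0)\le0$ implies $\|w_t\|>GR$. Every local subgradient equals $Gw_t/\|w_t\|$, and the server receives the answer $\mathrm{out}$.
- *The sign is negative.* Then $\|w_t\|\le B$, and client $j$ performs subgradient descent on $\Phi_\omega$ in the coordinates $(U^\top w^1,V_j^\top w^2)$. By Events 1 and 2, all clients use the same subgradients as the run from $\iota(x_t)$. Call their sum $(v,v')$. The vector $v$ is supported on the first $k_t+1$ coordinates. Client $j$ compresses $(Uv,V_jv')$. Since $\sum_jV_j=0$, the server receives exactly $(\bar\zeta_tUv,0)$.

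In both cases the history remains consistent, which completes the induction.

**The output.** If $\|\bar w\|>B$, then $f(\bar w)\ge G(B-D-W)\ge\gamma$. Otherwise, $k_T\le N-2$ and Event 2 give $|\langle U_{N-1},\bar w^1\rangle|\le\gamma/6$. The offsets in $A_\omega$ are at most $\gamma/3$, so (10) gives $f(\bar w)\ge\gamma/2$.

Hence, with probability at least $1-\frac1{20}-\frac3{60}=0.9$,

$$f(\bar w)-f(w^*)=g(\bar w)\ge\frac\gamma2=\frac{DG}{4\Lambda_1\sqrt{(M+2)N}}.$$

By averaging over the random instance, the same probability bound holds for some fixed instance. Finally,

$$N\le40T'+4,\qquad \frac1{T'}\ge\frac{1+q_u/n}{2T},\qquad\Lambda_1\sqrt{M+2}=O(M^{5/2}L^{1/2})=O(\log^8(2RT)).$$

These estimates give the stated bound. ∎

### A.3. Upper Bounds

#### A.3.1. Retuned FEDSGM

**Proof of Theorem 2.** Let $X_t=\frac1n\sum_{j,\tau}\nu^t_{j,\tau}$, and let $\hat X_t$ be the received vector. Given the past, $\hat X_t$ has mean $X_t$, variance at most $q_uE^2G^2/n$, and second moment at most $\Gamma E^2G^2$. Put

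$$e_t=(1-\sigma_t)(f(w_t)-f(w^*))+\sigma_t(g(w_t)-g(w^*)).$$

Since $\|w^t_{j,\tau}-w_t\|\le\eta\tau G$, convexity and Lipschitz continuity give

$$\langle X_t,w_t-w^*\rangle\ge Ee_t-\sum_{\tau<E}2\eta\tau G^2\ge Ee_t-\eta E^2G^2.$$

Projection does not increase the distance to $w^*$. Expanding $\|w_{t+1}-w^*\|^2$ and summing over $t$,

$$2\eta E\sum_te_t\le D^2+2\eta^2E^2G^2T+\eta^2\sum_t\|\hat X_t\|^2+2\eta\Big|\sum_t\langle\hat X_t-X_t,w_t-w^*\rangle\Big|.$$

The last sum is a martingale, and $\|w_t-w^*\|\le2D$. So the right side has mean at most $D^2+2D^2+D^2+4D^2$. By Markov's inequality, with probability at least $0.9$,

$$\sum_te_t\le40DG\sqrt{\Gamma T}<\epsilon T/2.$$

Under either switching rule, $\sigma_t>0$ implies $g(w_t)\ge\epsilon/2$. As $g(w^*)\le0$, we obtain

$$\sum_t(1-\sigma_t)\big(f(w_t)-f(w^*)-\epsilon/2\big)<0.$$

Thus the weights $1-\sigma_t$ are not all zero, and convexity gives $f(\bar w)-f(w^*)\le\epsilon/2$. Also, $\sigma_t<1$ implies $g(w_t)\le\epsilon$, so $g(\bar w)\le\epsilon$. ∎

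#### A.3.2. Proximal Local Steps

We use the following result of d'Aspremont [18]. Let $h$ be convex and $(1/s)$-smooth on the ball of radius $D$, with gradients available up to error $\delta'$ in norm. After $k$ gradient evaluations, Nesterov's method returns a point of the ball with suboptimality at most $2D^2/(sk^2)+6D\delta'$. Applying acceleration to Moreau envelopes is standard; see [16].

**Proof of Theorem 3.** Fix $\sigma$. Write $h_j=(1-\sigma)f_j+\sigma g_j$, with average $h_\sigma$. Take $\eta=s\ln E/(2E)$, and let $y_j=\operatorname{prox}_{sh_j}(w_t)$.

By induction, the local iterates stay within $sG$ of $w_t$, so each direction has norm at most $2G$. Strong convexity gives

$$\|w^t_{j,\tau+1}-y_j\|^2\le(1-2\eta/s)\|w^t_{j,\tau}-y_j\|^2+4\eta^2G^2.$$

Hence $\|w^t_{j,E}-y_j\|\le sG\sqrt{(1+\ln E)/E}$. The received vector, multiplied by $\eta/s$, is therefore the gradient of the averaged Moreau envelope up to error $\delta'=G\sqrt{(1+\ln E)/E}$.

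This envelope is $(1/s)$-smooth and lies between $h_\sigma-\epsilon/16$ and $h_\sigma$. Choose $E$ so that $6D\delta'\le\epsilon/8$. After $\lceil16DG/\epsilon\rceil$ rounds, the server has a point $w_\sigma$ in the ball with

$$h_\sigma(w_\sigma)-h_\sigma(w^*)\le\epsilon/4.$$

If the point for $\sigma=0$ has $g\le\epsilon/2$, output it. Otherwise, note that the point for $\sigma=1$ has $g\le\epsilon/4$. Then $O(\log(DG/\epsilon))$ bisection steps give weights $\sigma^-<\sigma^+\le\sigma^-+\epsilon/(16DG)$ whose points satisfy $g(w^-)>\epsilon/2\ge g(w^+)$.

Replacing $\sigma^+$ by $\sigma^-$ changes $h_\sigma(w^+)-h_\sigma(w^*)$ by at most $4DG(\sigma^+-\sigma^-)\le\epsilon/4$. So both points satisfy

$$(1-\sigma^-)(f(w^\pm)-f(w^*))+\sigma^-g(w^\pm)\le\epsilon/2.\tag{11}$$

Choose $p\in[0,1]$ with $p\,g(w^-)+(1-p)g(w^+)\in[\epsilon/2,\epsilon]$. A grid of spacing at most $\epsilon/(4DG)$ contains such a $p$, so $O(\log(DG/\epsilon))$ bits suffice to describe it. Output $\bar w=pw^-+(1-p)w^+$.

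Convexity gives $g(\bar w)\le\epsilon$. Averaging (11) and dividing by $1-\sigma^->0$ gives $f(\bar w)-f(w^*)\le\epsilon/2$. ∎
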